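# Linkage Discovery with a Constant Number of Evaluations per Table Entry

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers a black box fitness function on strings of length $L$ that is a sum of $m$ real subfunctions, each depending on at most $k$ loci. The supports of the subfunctions are unknown and may overlap in any way. We give a randomized algorithm that finds every Walsh coefficient, and hence the whole linkage structure, in time polynomial in $L$ and $2^km$. When $L$ is polynomial in $m$, it uses $O(2^km)$ function evaluations, with a constant that does not depend on $k$. For $m=\Theta(L)$ the resulting bound $O(2^kL)$ is optimal for every $k\le L/8$, and it would remain optimal if the supports were revealed in advance. Upper and lower bounds for longer strings are also given.

## 1 Introduction

Many fitness functions are sums of small subfunctions. Two things must be found in order to reconstruct such a function from its values: which loci each subfunction reads, and the table of values of each subfunction. The first task is linkage discovery. The second is interpolation, and for $m$ subfunctions of $k$ loci it generally needs on the order of $2^km$ evaluations.

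This paper asks how much the first task adds to the second. In the earlier bounds known to us, the cost of interpolation is multiplied by a factor that grows with $k$, with the string length, or with both. We show that a constant factor suffices whenever the string length is polynomial in $m$. Nothing is assumed about the pattern of overlap or about the values in the tables.

## 2 Background

Kargupta and Park (2001) compute the Walsh coefficients of a function with $k$-bounded epistasis from $O(L^k)$ evaluations. The result that we improve is Corollary 21 of Heckendorn and Wright (2004). It gives an expected $O(L^2\log L)$ evaluations when $k$ is fixed, $m=O(L)$, and the supports are random. For disjoint supports, Streeter (2004) finds the optimum by linkage discovery with $O(2^kL\log L)$ evaluations. Choi, Jung and Moon (2009) give lower bounds for linkage discovery.

Later work measures cost by the number $s$ of nonzero coefficients, which can be as large as about $2^km$. For fixed $k$, Choi, Jung and Kim (2008) use $O(s\log L)$ evaluations. Bshouty and Mazzawi (2010) show that $O(s\log L/\log s)$ nonadaptive evaluations suffice. Their result is optimal for fixed $k$, but it comes without an efficient decoder, and its constant grows rapidly with $k$. Choi (2013) attains this bound in polynomial time for weighted graphs, which correspond to $k=2$.

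For growing $k$, Amrollahi et al. (2019) use $O(sk\log L)$ evaluations. Erginbas et al. (2026) obtain a similar bound in the AND basis under an assumption that coefficients do not cancel. The table shows what the general bounds give for $m=\Theta(L)$, where $C_k$ is a factor that grows with $k$.

| Source | Evaluations | Supports | Polynomial time |
|---|---|---|---|
| Heckendorn and Wright (2004) | $C_k\,2^kL^2\log L$ | random | for fixed $k$ |
| Choi, Jung and Kim (2008) | $C_k\,2^kL\log L$ | any | for fixed $k$ |
| Bshouty and Mazzawi (2010) | $C_k\,2^kL$ | any | no |
| Amrollahi et al. (2019) | $O(k\,2^kL\log L)$ | any | yes |
| This paper | $O(2^kL)$ | any | yes |

For general $L$, our main result (Theorem 11) gives $O(2^km+km\log L)$ evaluations for all $k$, and $O(2^km+km\log L/\log m)$ for $k\le\frac12\log m$. Section 9 gives lower bounds. It also shows that a method which uses only the number and order of the coefficients needs $\Omega(k2^kL)$ evaluations for $2\le k\le\log L$. The last line of the table therefore cannot come from any improvement in general sparse recovery.

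Several of our tools are borrowed. Hashing the Walsh spectrum and subtracting isolated terms is the method of sparse Walsh transforms (Scheibler et al., 2015), and Theorem 3 is a variant of the algorithm of Amrollahi et al. (2019). Theorem 4 descends from the coin weighing designs of Lindström (1965) and their Fourier form in Bshouty (2009). Random grouping of loci is familiar from junta testing (Fischer et al., 2004). Releasing variables in stages is reminiscent of the interpolation method of Zippel (1979). The new work is in Sections 5 to 7, which combine these tools without losing a factor that depends on $k$.

## 3 Notation

Logarithms are to base 2, $x_+=\max(x,0)$, and brackets $[\,\cdot\,]$ denote an indicator. A bit string is also regarded as a vector over $\mathbb F_2$ and as the set of its 1 positions. The Walsh functions are $\psi_S(x)=(-1)^{|S\cap x|}$. To **learn** a function is to list its nonzero Walsh coefficients exactly. This determines the linkage hypergraph, whose hyperedges are the nonempty subsets of the listed masks.

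An **$(L,k,m)$ landscape** is a function $f=g_1+\dots+g_m$ on $\{0,1\}^L$, where $g_i$ depends only on a set $J_i$ of at most $k$ loci. The algorithm is told $L$, $k$ and $m\ge2$. Evaluations are exact, and real arithmetic has unit cost. Implied constants are absolute unless stated otherwise.

Every procedure is stopped if it exceeds its stated budget, so budgets hold on all inputs. A learning procedure with success probability $2/3$ is given success probability $1-\delta$ by taking the majority answer of $O(\log(1/\delta))$ runs.

## 4 Walsh Analysis of Labelled Functions

It is convenient to replace part of a mask by a short hash value. A **labelled function** with set of loci $V$ is a function on $\mathbb F_2^\ell\times\mathbb F_2^V$,

$$G(u,y)=\sum_{\tau=(\lambda,S)}w_\tau\,\psi_\lambda(u)\psi_S(y).$$

The pair $\tau$ has **label** $\lambda$ and **order** $|S|$. It is a **term** of $G$ if $w_\tau\ne0$. Define

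$$\mu_p(G)=\sum_{\text{terms}}(1+|S|)^p,\qquad \Delta(s)=1+(\ell-\log s)_+ .$$

Note that $\mu_p(G\pm G')\le\mu_p(G)+\mu_p(G')$.

A map $\pi$ from $V$ to a set of **groups** defines the **tied** function $G^\pi(u,y)=G(u,y\circ\pi)$, whose loci are the groups. Tying does not increase $\mu_p$, and neither does setting loci to zero.

**Lemma 1** *(Nonzero Value) If $M$ is maximal among the masks with nonzero Walsh coefficient in $g$, then $g$ is nonzero on at least a fraction $2^{-|M|}$ of all strings. Given the coefficients, one such string can be found in polynomial time.*

**Proof:** However the bits outside $M$ are fixed, the coefficient of $\psi_M$ is unchanged. (This is the Maximal Probe Corollary of Heckendorn and Wright.) So each such subcube contains a nonzero value. To find one, fix the bits one at a time, keeping the expansion nonzero. □

**Lemma 2** *(Hashing) Let $G$ have at most $n$ loci, $n\ge2$.*

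1. *For a linear map $H$ into $\mathbb F_2^q$ and a string $x$, the function $\xi\mapsto G(H^{T}\xi\oplus x)$ has Walsh coefficient $\sum_{H\tau=o}w_\tau\psi_\tau(x)$ at $o$.*
2. *For integers $q\ge0$ and $d\ge1$ there are a random linear map $h_0$ into $\mathbb F_2^q$ and a linear map $\kappa$ with at most $(\ell-q)_++2d\log n$ output bits, with two properties. Distinct pairs collide under $h_0$ with probability at most $2^{-q}$. Any $\tau$ of order at most $d$ can be computed in polynomial time from $h_0(\tau)$ and $\kappa(\tau)$.*

**Proof:** The first part follows from $\psi_\tau(H^T\xi)=\psi_{H\tau}(\xi)$.

For the second, pad $\lambda$ with zeros if necessary and write $\lambda=(\lambda',\lambda'')$, where $\lambda'$ has $q$ bits. Let $h_0(\tau)=\lambda'\oplus A(\lambda'',S)$ for a uniformly random matrix $A$. This gives the collision bound. Let $\kappa(\tau)$ consist of $\lambda''$ and the syndrome of $S$ in a $d$-error-correcting BCH code. The syndrome has at most $d\lceil\log(|V|+1)\rceil$ bits and determines $S$ in polynomial time when $|S|\le d$ (MacWilliams and Sloane, 1977). Then $h_0(\tau)$ determines $\lambda'$. □

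**Theorem 3** *(Basic Recovery) Let $G$ have at most $n$ loci, $n\ge2$, and let a bound $s\ge1$ on $\mu_2(G)$ be given. Then $G$ can be learned with probability $1-\delta$ from $O(s(\Delta(s)+\log n)\log(1/\delta))$ evaluations. On any input, the output has at most $s$ terms.*

**Proof:** We subtract terms from $G$ in rounds $i=0,1,\dots$, so that at most $c_i=s4^{-i}$ terms remain at the start of round $i$. We stop when $c_i<1$.

Apply Lemma 2 with $d=2^{i+2}$ and the least $q$ such that $2^q\ge160(i+1)^2c_i$. Compute the sums in the buckets of $h_0$ for $x=0$ and for $x$ equal to each row of $\kappa$. In a bucket with one term, these give its coefficient and the bits of $\kappa(\tau)$. Decode every bucket with nonzero sum as if it held one term, and subtract the result if its order is at most $d$.

A remaining term of order above $d$ is an original term, so there are at most $s/d^2=c_i/16$ of these. By Markov's inequality, at most $c_i/16$ terms share a bucket, except with probability $1/(10(i+1)^2)$. All other terms are removed. The at most $c_i/8$ terms of these two kinds cause at most one false term each, so at most $c_i/4$ terms remain.

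The failure probabilities sum to less than $1/3$. The cost is

$$\sum_iO\big((i+1)^2s4^{-i}(\Delta(s)+i+2^i\log n)\big)=O(s(\Delta(s)+\log n)).$$

An output with more than $s$ terms is replaced by zero. □

## 5 Weighted Probes

Theorem 3 pays a constant number of evaluations for each bit of the name of a locus. To do better, we let a set of evaluations assign integer weights to loci.

**Theorem 4** *(Weighing) For every sufficiently large power of two $N$ there are real numbers $\gamma_a(\zeta)$ and signs $\chi_{a,\omega}(\zeta)\in\{\pm1\}$, indexed by $N$ slots $a$, by $4N$ points $\zeta$, and by the integers $0\le\omega\le N^{1/5}$, such that*

$$\sum_\zeta\gamma_a(\zeta)=0,\qquad \sum_\zeta\gamma_{a'}(\zeta)\chi_{a,\omega}(\zeta)=\omega\,[a=a'].$$

*They can be constructed in time polynomial in $N$.*

**Proof:** Let $\zeta$ range over $\mathbb F_2^\nu$, where $2^\nu=4N$. By the central limit theorem, at least a quarter of all masks $a$ satisfy $\nu/2<|a|\le\nu/2+\sqrt\nu$. Take $N$ of them as slots.

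For each slot $a$, the greedy Gilbert–Varshamov construction gives a linear code consisting of subsets of $a$, with dimension $t=\lfloor\nu/4\rfloor$ and minimum distance at least $\sqrt\nu$. Let $c_1,\dots,c_t$ be a basis. Since $2\omega\le2^t$, there is a function $g:\mathbb F_2^t\to\{\pm1\}$ whose values sum to $2\omega$. Put

$$\chi_{a,\omega}(\zeta)=\psi_a(\zeta)\,g(c_1\cdot\zeta,\dots,c_t\cdot\zeta),\qquad \gamma_a(\zeta)=2^{t-1-\nu}\psi_a(\zeta).$$

The Walsh coefficient of $\chi_{a,\omega}$ at $a$ is $2\omega/2^t$. Its other masks are $a\oplus c$ for nonzero codewords $c$. These have size at most $\nu/2$, so they are not slots. The zero mask is not a slot either. Both identities follow from orthogonality. □

The **incidence matrix** of $G$ is $X[v,\tau]=w_\tau[v\in S]$. Row $v$ lists the coefficients of the order-1 probe at locus $v$. An **entry** of a matrix will always mean a nonzero entry, and its order is that of its column. The next lemma improves an estimate of $X$ outside a small set of rows.

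**Lemma 5** *(Error Reduction) Let $G$ have at most $n$ loci, with $\mu_2(G)\le2s$ and $\Delta(s)\le\log n$. Let $N$ be as in Theorem 4, let $E\ge N$ and $d\ge1$ be integers, and let*

$$c\ge\max(sN/E,\ EN^3,\ EN^3s/n),\qquad b=\lceil5d\log n/\log N\rceil .$$

*Let $\hat X$ be a known matrix. Suppose that, outside an unknown set $Z$ of at most $E$ rows, $R=X-\hat X$ has at most $c$ entries, of which at most $c/100$ have order above $d$.*

*Then $O(b^3c)$ evaluations suffice to update $\hat X$, in columns of order at most $d$ only, so that the following holds with probability $1-O(b^2/N)$. Outside a set $Z'\supseteq Z$ of at most $EN^5$ rows, the new $R$ has at most $c/16$ entries.*

**Proof:** *Cells.* Put $P=EN$. Let $Q$ be the least power of two with $PQN^2\ge1000bc$. Then $PQN^2\le2000bc$ and $Q\ge s/n$. Take $h_0$ and $\kappa$ from Lemma 2 with $2^q=Q$. Since $(\ell-q)_+\le2\log n$, we can cut $\kappa$ into $b$ pieces $\kappa_i$ of $\log N$ bits, padding with zeros. Let $H_i=(h_0,\kappa_i)$.

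Name each locus by digits $\omega_1(v),\dots,\omega_b(v)$ between $0$ and $N^{1/5}$, and put $\omega_0(v)=1$. Independently and uniformly, give each locus one of $P$ batches $\beta(v)$, a slot $a(v)$, and an offset $\rho_v$ of $\log(QN)$ bits. For each piece $i$, the position $(v,\tau)$ belongs to the **cell**

$$(i,\ \beta(v),\ a(v),\ H_i\tau\oplus\rho_v).$$

*Evaluations.* Fix a piece $i$, a batch $\beta$, and $0\le j\le b$. For each $\zeta$ and each string $\xi$ of $\log(QN)$ bits, let $B$ be the set of $v\in\beta$ with $\chi_{a(v),\omega_j(v)}(\zeta)\psi_{\rho_v}(\xi)=-1$. Evaluate

$$G(H_i^T\xi\oplus B)=\sum_\tau w_\tau\,\psi_{H_i\tau}(\xi)\prod_{v\in S\cap\beta}\chi_{a(v),\omega_j(v)}(\zeta)\,\psi_{\rho_v}(\xi).$$

There are $4b(b+1)PQN^2=O(b^3c)$ evaluations in all. Take the Walsh coefficient at $o$ in the variable $\xi$, and sum it against $\gamma_a(\zeta)$. This assigns a number to the cell $(i,\beta,a,o)$.

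By Theorem 4, a term with no locus in $\beta$ contributes nothing. A term with exactly one such locus $v$ contributes $\omega_j(v)w_\tau$ to the cell of $(v,\tau)$ and nothing elsewhere. A term with $t\ge2$ such loci contributes to at most $N$ cells, all with $o=H_i\tau\oplus\bigoplus_{v\in S\cap\beta}\rho_v$. Call those $N$ cells, and the $t$ cells of its positions, **spoiled**. Since $N+t\le Nt(t-1)$, the expected number of spoiled cells is at most $bN\mu_2(G)/P\le2bs/E$.

Subtract the known sums for $\hat X$. In every unspoiled cell we then have

$$A_j=\sum_{(v,\tau)\text{ in the cell}}\omega_j(v)R[v,\tau],\qquad 0\le j\le b.$$

*Decoding.* Suppose that a cell $(i,\beta,a,o)$ has $A_0\ne0$ and that the ratios $A_j/A_0$ name a locus $v$. Write $o\oplus\rho_v=(o',o'')$, where $o'$ has $q$ bits. The cell then **reports** $o''$ as piece $i$ for the pair $(v,o')$.

For each pair with exactly one report per piece, decode $\tau$ from $o'$ and the reported pieces. If this gives a $\tau$ of order at most $d$, add the $A_0$ of the first report to $\hat X[v,\tau]$.

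*Exceptional rows.* Enlarge $Z$ by the rows of $R$ with more than $c/E$ entries, so that $|Z|\le2E$. Obtain $Z'$ by also adding the rows with more than $Q/N$ entries. Then

$$|Z'|\le2E+cN/Q\le2E+EN^4\le EN^5 .$$

*Counting errors.* Call a cell **faulty** if it is spoiled, if its batch meets $Z$, or if it holds entries of $R$ from two rows outside $Z$. Define three counts.

- $U_1$ counts the entries outside $Z'$ that share their row and their $h_0$ value with another entry. We have $\mathbb EU_1\le c/N$.
- $U_2$ counts the cells that are spoiled or whose batch meets $Z$. We have $\mathbb EU_2\le2bs/E+2EbQN^2=O(b^2c/N)$.
- $U_3$ counts the pairs consisting of a row outside $Z$ and a cell in which that row meets another row outside $Z$.

For each piece, entries of different rows share a cell with probability $1/(PQN^2)$, whatever $h_0$ is. Thus, given $h_0$, we have $\mathbb EU_3\le c/1000$. Changing the random choices of a row with $r_v$ entries changes $U_3$ by at most $2br_v$. The Efron–Stein inequality then bounds the variance by $\sum_{v\notin Z}(2br_v)^2\le4b^2c^2/E$. By the inequalities of Markov and Chebyshev, all three counts are at most $c/500$ with probability $1-O(b^2/N)$.

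Consider a pair $(v,o')$ with $v\notin Z'$. Its entries are the entries $(v,\tau)$ of $R$ with $h_0(\tau)=o'$. Call it **disturbed** if a faulty cell reports for it or holds one of its entries. Each of these two possibilities accounts for at most $U_2+U_3$ pairs.

A cell that is not faulty can report only for the pair whose entries it holds. Hence an undisturbed pair without entries gets no update. An undisturbed pair with a single entry of order at most $d$ has that entry removed. Every pair gets at most one update. The number of entries left outside $Z'$ is therefore at most

$$2U_1+2c/100+4(U_2+U_3)\le c/25 .$$

□

## 6 Computing the Walsh Coefficients of a Labelled Function

In this section we remove the $\log n$ from Theorem 3. Lemma 5 does not handle loci that occur in a large share of the terms, but there are few such loci. We subtract the terms of the other loci, tie the remainder into fewer groups, and repeat.

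Let $C_0$ be a sufficiently large absolute constant. In Lemmas 6 and 7 we assume that $G$ has at most $n$ loci, where $n$ need not be an integer, and that

$$\mu_8(G)\le2s,\qquad C_0\Delta(s)<\log n\le4\log s. \tag{1}$$

Put $z=n^{1/24}$, so that $s\ge z^6$. By (1), $n$ exceeds any constant we need.

The **load** of a locus $v$ is $t_v=\sum|S|^4$, summed over the terms containing $v$. The loads sum to at most $\mu_5(G)\le 2s$. Put

$$\theta=s/z^2,\qquad\theta'=2s/z^4,\qquad M=\sum_v\min(t_v,\theta).$$

A locus is **heavy** if $t_v>\theta'$ and **light** otherwise. At most $z^4$ loci are heavy.

**Lemma 6** *(Light Loci) With $O(M+s/\log n)$ evaluations and probability $1-O(1/\log n)$, we can find $\hat G$ such that $G'=G-\hat G$ satisfies*

$$G'=G^{\rm hv}+G^{\rm err},\qquad\mu_5(G^{\rm err})\le\frac{3s}{\log^3n},\qquad\mu_8(G')\le\mu_8(G)+\frac{s}{\log n}.$$

*Here $G^{\rm hv}$ is a sum of some terms of $G$ that contain no light locus. The algorithm is not told $M$, and the bound on evaluations holds on the event of success.*

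**Proof:** We first estimate $M$. Put each locus in a set $A$ independently with probability $1/z$. Subtract from $G$ its restriction with the loci of $A$ set to zero. The difference has the same terms meeting $A$ as $G$, and its expected $\mu_2$ is at most $2\mu_3(G)/z\le4s/z$. Theorem 3 with bound $s/\sqrt z$ and $\delta=1/n$ learns it with probability $1-O(z^{-1/2})$, at cost $O(s/\log n)$.

We now know $z\sum_{v\in A}\min(t_v,\theta)$. This has mean $M$ and variance at most $2sz\theta=2s^2/z$. Add $2s/\log n$ to it and call the result $c_1$. By Chebyshev's inequality, with probability $1-O(1/\log n)$,

$$M+s/\log n\le c_1\le M+3s/\log n .$$

Start with $\hat X=0$, with $Z=\{v:t_v>\theta\}$, and with $E_1=\lceil2z^2\rceil$. Put $\eta=s/\log^{10}n$. For $i=1,2,\dots$, as long as $c_i>\eta$, apply Lemma 5 with parameters $c_i,d_i,N_i,E_i$, where

$$c_i=16^{1-i}c_1,\qquad d_i=2^{i+1},\qquad E_{i+1}=E_iN_i^5,$$

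and $N_i$ is the largest power of two not exceeding $z^{1/(20i^2)}$.

There are $O(\log\log n)$ rounds, so every $N_i$ exceeds any fixed power of $\log n$. Also $z^2\le E_i\le z^3$ throughout. The numerical conditions of Lemma 5 follow from $c_i>\eta$ and $s\ge z^6$. Entries of order above $d_i$ have never been updated, so outside $Z$ there are at most $M/d_i^4\le c_i/256$ of them.

Since $b_i=O(2^ii^2)$, the rounds cost $\sum_iO(8^ii^616^{-i}c_1)=O(c_1)$ evaluations. They all succeed with probability $1-O(1/\log n)$. At the end, $X-\hat X$ has at most $\eta$ entries outside a set of at most $z^3$ exceptional rows.

Erase every row of $\hat X$ with more than $2\theta'$ entries. For each column of order at most $\log n$ that still has an entry, use one such entry as the coefficient in $\hat G$.

Call a column **wrong** if it retains an entry that differs from $X$, or if an entry of $X$ in a light row is missing from it. The first case covers at most $\eta+2\theta'z^3$ columns. The second covers at most $\eta+\theta'z^3$, because an erased light row had more errors than true entries. Since $\theta'z^3=2s/z$, at most $3\eta$ columns are wrong.

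In every other column of order at most $\log n$, the coefficient of $\hat G$ is correct or zero, and it is correct if the column contains a light locus. Let $G^{\rm hv}$ be the part of $G'$ in those columns. Then $G^{\rm err}$ consists of at most $3\eta$ terms of order at most $\log n$, together with the terms of $G$ of higher order. Hence

$$\mu_5(G^{\rm err})\le3\eta(1+\log n)^5+\frac{2s}{\log^3n},\qquad\mu_8(G')\le\mu_8(G)+3\eta(1+\log n)^8 .$$

These imply the stated bounds. □

The algorithm does not know which loci are heavy. It identifies those it needs after the tied function has been learned.

**Lemma 7** *(Untying) Let $G'$ be as in Lemma 6, and let $\pi$ assign its loci independently and uniformly to $\lfloor\sqrt n\rfloor$ groups. With probability $1-O(1/\log n)$, the map $\pi$ is injective on the heavy loci, and the coefficients of $G'^{\pi}$ together with $O(s/\log n)$ evaluations suffice to learn $G'$.*

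**Proof:** Put $\sigma=s/z^6$. For a heavy $v$, consider the terms of $G'$ containing some other locus of the group $\pi(v)$. Their expected $\mu_2$ is at most $\mu_3(G')/\lfloor\sqrt n\rfloor=O(s/z^{12})$. So, except with probability $O(z^{-2})$, this quantity is at most $\sigma/2$ for every heavy $v$, and no two heavy loci share a group. Assume this.

Call a group **busy** if it occurs in more than $s/z^5$ terms of $G'^\pi$. There are at most $3z^5$ busy groups. Fix a busy group $g$ and a bit position $j$ in the binary names of the loci. Define $K$ like $G'^\pi$, except that the loci of $g$ whose $j$th bit is 0 are set to zero. Let $K_1=G'^\pi$, and let $K_0$ be $K_1$ with $g$ set to zero. Both $K_0$ and $K_1$ are known.

If $g$ contains a heavy locus whose $j$th bit is $\epsilon$, then $\mu_2(K-K_\epsilon)\le\sigma$. Apply Theorem 3, with bound $\sigma$ and $\delta=1/n$, to both $K-K_0$ and $K-K_1$. This gives two candidates for $K$, and the one belonging to $\epsilon$ is correct. The candidates differ, since $K_1-K_0$ has more than $2\sigma$ terms. By Lemma 1 we can find a point where they differ, and one evaluation there reveals $\epsilon$.

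Doing this for all $g$ and $j$ costs $O(z^5\sigma\log^3n)=O(s/\log n)$ and fails with probability $O(z^5\log n/n)$. It selects one locus from each busy group, an arbitrary one if the name obtained is invalid. If the group contains a heavy locus, that locus is selected.

Form $\tilde G$ from the terms of $G'^\pi$ that involve only busy groups, replacing each group by its selected locus. This operation is linear. It restores every term of $G^{\rm hv}$ whose groups are all busy, and it sends $(G^{\rm err})^\pi$ to a function with $\mu_2$ at most $\mu_2(G^{\rm err})$.

Each remaining term of $G^{\rm hv}$ either is cancelled in $G'^\pi$ by a term of $(G^{\rm err})^\pi$, or survives there. The cancelled terms have $\mu_2$ at most $\mu_2(G^{\rm err})$. At most $z^4\cdot s/z^5$ survive, and by Cauchy–Schwarz their $\mu_2$ is at most $\sqrt{(s/z)\mu_4(G)}$. Therefore

$$\mu_2(G'-\tilde G)\le3\mu_2(G^{\rm err})+s\sqrt{2/z}\le10s/\log^3n .$$

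Theorem 3 with $\delta=1/n$ learns this difference at cost $O(s/\log n)$. □

### 6.1 Complexity Analysis

There may be about $\log\log s$ stages of subtracting and tying. The next proof shows that their total cost is linear, because the cost of a stage is paid for by load that soon disappears.

**Theorem 8** *(Linear Recovery) Let $s\ge2$. If $G$ has at most $s^4$ loci and $\mu_8(G)\le s$, then $G$ can be learned with probability $1-\delta$ from $O(s\,\Delta(s)\log(1/\delta))$ evaluations, in time polynomial in $s$, $\ell$ and $\log(1/\delta)$.*

**Proof:** Let $G_0=G$, $n_0=s^4$ and $n_{j+1}=\sqrt{n_j}$. While $\log n_j>C_0\Delta(s)$, apply Lemma 6 to $G_j$ and tie the remainder as in Lemma 7 to obtain $G_{j+1}$. An evaluation of any $G_j$ needs one evaluation of $G$.

Over these stages, $\sum_j1/\log n_j\le2/C_0$. Hence $\mu_8(G_j)\le2s$ throughout, and (1) holds. Learn the last function by Theorem 3 with $\delta=1/10$, at cost $O(s\Delta(s))$. Then recover the earlier functions in reverse order by Lemma 7, adding back each $\hat G$. The failure probability is $1/10+O(1/C_0)\le1/3$.

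The remaining cost is $O(s+\sum_jM_j)$, where $M_j$ is the value of $M$ at stage $j$. Let $\theta_j=sn_j^{-1/12}$, with $n_{-1}=n_0^2$. The heavy loci at stage $j$ are those with load above $2\theta_{j-1}$, and $\theta_j\ge2\theta_{j-1}$. Define

$$\phi_j(t)=3t-2\min(t,\theta_{j-1}),\qquad\Phi_j=\sum_v\phi_j(t_v(G_j)).$$

Each $\phi_j$ is increasing and 3-Lipschitz, with $\phi_j(0)=0$. Moreover,

$$\phi_j(t)\ge\min(t,\theta_j)+[t>2\theta_{j-1}]\,\phi_{j+1}(t). \tag{2}$$

For $t\le2\theta_{j-1}$ this holds because $\phi_j(t)\ge t$. For larger $t$ it holds because

$$\phi_j(t)-\phi_{j+1}(t)=2\min(t,\theta_j)-2\theta_{j-1}\ge\min(t,\theta_j).$$

Each group contains at most one heavy locus. Its load in $G_{j+1}$ is at most the load of that locus in $G_j$, if there is one, plus its load in $(G^{\rm err})^\pi$. The latter loads sum to at most $3s/\log^3n_j$. Thus (2) gives

$$\Phi_{j+1}\le\Phi_j-M_j+9s/\log^3n_j .$$

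Since $\Phi_0\le3s$ and every $\Phi_j$ is nonnegative, $\sum_jM_j\le4s$. All the steps take polynomial time, and majority voting reduces the error to $\delta$. □

## 7 Computing the Walsh Coefficients of a Landscape

Let $f=\sum_Sw_S\psi_S$ be an $(n,k,m)$ landscape with $n\le100(mk)^2$, and put $D=2^km$. Applied directly, Theorem 8 would cost $k^{O(1)}D$. To avoid the factor in $k$, we release the loci gradually.

Give each locus an independent uniform rank in $\{1,\dots,k\}$, and let $Y_r$ be the set of loci of rank at most $r$. Independently, choose a uniformly random linear map $h:\mathbb F_2^n\to\mathbb F_2^\ell$, where $\ell=\lceil\log D\rceil$. Define

$$F_r(u,y)=\sum_Sw_S\,\psi_{h(S\setminus Y_r)}(u)\,\psi_{S\cap Y_r}(y).$$

This is $f$ evaluated at the string with $x_v=y_v$ on $Y_r$ and $x_v=h(\{v\})\cdot u$ elsewhere. The terms of $F_1$ have constant expected order, while $F_k=f$.

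We pass from $r$ to $r'$, where $r'=2r$ if $2r\le k/2$ and $r'=k$ otherwise. Starting from $r=1$, every step has $r\le k/2$ and $r'\le4r$. (If $k=1$ there are no steps.) Write $Y=Y_r$ and $A=Y_{r'}\setminus Y$.

Let $\mathcal H$ be the family of all subsets of the supports $J_i$, so that $|\mathcal H|\le D$. The **stem** of $S\in\mathcal H$ is $S\setminus Y$. Let $\mathcal T\subseteq\mathcal H$ be the set of stems, and put $f_T(y)=\sum_{S\setminus Y=T}w_S\psi_{S\cap Y}(y)$. Flipping in addition the loci of $a\subseteq A$ lets us evaluate

$$F'(u,y,a)=\sum_{T\in\mathcal T}f_T(y)\,\psi_{h(T)}(u)\,\psi_{T\cap A}(a).$$

It suffices to learn $F'$, since replacing each of its terms $(\lambda,S)$ by $(\lambda\oplus h(S\cap A),S)$ gives $F_{r'}$.

From $F_r$ we already know the functions $c_\lambda=\sum_{h(T)=\lambda}f_T$. What is mainly missing is one set $T\cap A$ for each stem, and the expected number of stems decreases exponentially with $r$.

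A single background $y$ does not reveal all these sets. For example, $f_T$ may be a needle that is nonzero on only about a $2^{-r}$ fraction of backgrounds. The algorithm of Figure 1 uses many backgrounds, and subtracts each label once it has been seen. Its parameters are

$$d=16r,\qquad b=\lceil r2^{1.2r}\rceil,\qquad\Gamma^*=C_1r^{11}De^{-r},\qquad s^*=C_1r^9De^{-r/150},$$

where $C_1$ is a sufficiently large absolute constant.

> RELEASE-LOCI$(r,r')$
>
> 1. Draw independent uniform backgrounds $y_1,\dots,y_b$. Let $\Lambda_t$ be the set of labels $\lambda$ for which $y_t$ is the first background with $c_\lambda(y_t)\ne0$. Initially $\alpha_\lambda=\emptyset$ for every $\lambda$.
> 2. For $t=1,\dots,b$, use Theorem 8 with bound $(1+d)^8|\Lambda_t|+\Gamma^*$ and $\delta=1/(100rb)$ to learn
> $$R_t(u,a)=F'(u,y_t,a)-\sum_{\lambda\in\Lambda_1\cup\dots\cup\Lambda_{t-1}}c_\lambda(y_t)\psi_\lambda(u)\psi_{\alpha_\lambda}(a).$$
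> For each $\lambda\in\Lambda_t$, if $R_t$ has a term $(\lambda,\alpha)$ with $|\alpha|\le d$, set $\alpha_\lambda$ to one such $\alpha$.
> 3. Use Theorem 8 with bound $s^*$ and $\delta=1/(100r)$ to learn
> $$R^*(u,y,a)=F'(u,y,a)-\sum_\lambda c_\lambda(y)\psi_\lambda(u)\psi_{\alpha_\lambda}(a).$$
> Add back the known sum to obtain $F'$, and return $F_{r'}$.

Figure 1: The step from $F_r$ to $F_{r'}$.

### 7.1 Complexity Analysis

**Lemma 9** *(Release) Outside an event of probability $1/(20r)$, if* RELEASE-LOCI *is given $F_r$ correctly, it returns $F_{r'}$ using $O(r^{O(1)}De^{-r/150})$ evaluations.*

**Proof:** Every bound $s$ passed to Theorem 8 is at least $4De^{-r}\ge4De^{-k/2}$. Hence $\Delta(s)=O(r)$ and $s^4\ge256m^42^k\ge n$. It remains to show that the bounds are valid and to add them up.

*The number of stems.* We have

$$\mathbb E|\mathcal T|\le\sum_i\mathbb E\,2^{|J_i\setminus Y|}\le m(2-r/k)^k\le De^{-r/2}.$$

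Let $\mathcal A$ be the event $|\mathcal T|\le100rDe^{-r/2}$. It fails with probability at most $1/(100r)$. Given ranks for which $\mathcal A$ holds, a stem shares its label $h(T)$ with another stem with probability at most $100re^{-r/2}$.

For $S\in\mathcal H$, the variable $W_S=|S\cap Y_{r'}|$ is binomial with mean at most $4r$. Thus $\mathbb Ee^{W_S}\le e^{7r}$. Since $(1+x)^8=O(e^{x/2})$, the first estimate below follows, and the second is the usual binomial moment bound:

$$\mathbb E\big[(1+W_S)^8[W_S>d]\big]=O(e^{-r}),\qquad\mathbb E(1+d+W_S)^{16}=O(r^{16}). \tag{3}$$

*Step 2.* Call a stem **regular** if no other stem has its label and $|T\cap A|\le d$. Suppose that $T$ is regular, with label $\lambda$, so that $c_\lambda=f_T$. Until the first background where $f_T$ is nonzero, $R_t$ has no term with label $\lambda$. At that background it has exactly one, namely $(\lambda,T\cap A)$. If that call succeeds, then $\alpha_\lambda=T\cap A$, and the label cancels in all later $R_t$.

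An irregular stem accounts for at most its own term and the term subtracted for its label. So, as long as earlier calls have succeeded,

$$\mu_8(R_t)\le(1+d)^8|\Lambda_t|+\Gamma,\qquad\Gamma=\sum_{T\text{ irregular}}\big((1+|T\cap A|)^8+(1+d)^8\big).$$

The collision bound and (3) give $\mathbb E(\Gamma\,[\mathcal A])=O(r^{10}De^{-r})$. For large $C_1$, the probability that $\mathcal A$ holds and $\Gamma>\Gamma^*$ is at most $1/(100r)$.

Since $\sum_t|\Lambda_t|\le|\mathcal T|$ and $2^{1.2}<e^{5/6}$, step 2 costs

$$O(r^2)\big((1+d)^8|\mathcal T|+b\Gamma^*\big)=O(r^{O(1)}De^{-r/6}).$$

*Step 3.* Call a mask $S$ with $w_S\ne0$ **left over** if its stem $T$ is irregular or $f_T$ vanishes at all $b$ backgrounds. If step 2 succeeds, every other mask cancels in $R^*$, and so

$$\mu_8(R^*)\le2\sum_{S\text{ left over}}(1+d+W_S)^8. \tag{4}$$

Call a support $J_i$ **crowded** if $|J_i\cap Y|>1.2r$. By the Chernoff bound this has probability at most $e^{-r/75}$. So the expected number of masks lying in a crowded support is at most $De^{-r/75}$.

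Suppose that $w_S\ne0$ and that $S$ lies in no crowded support. Let $T$ be its stem, and take a maximal mask $M\supseteq S\cap Y$ of $f_T$. Then $w_{T\cup M}\ne0$, so $T\cup M$ lies in some support. That support contains $S$ and is therefore not crowded, which gives $|M|\le1.2r$. By Lemma 1, $f_T$ vanishes at all the backgrounds with probability at most $\exp(-b2^{-1.2r})\le e^{-r}$.

Adding the masks with irregular stems, the expected number of left over masks, counted on $\mathcal A$, is $O(De^{-r/75})$. By Cauchy–Schwarz and (3), the right side of (4), multiplied by $[\mathcal A]$, has expectation $O(r^8De^{-r/150})$. For large $C_1$ it exceeds $s^*$ with probability at most $1/(100r)$. Step 3 costs $O(r^2s^*)$.

There are five sources of failure: the event $\mathcal A$, the bound on $\Gamma$, the calls in step 2, the bound on (4), and the call in step 3. Each has probability at most $1/(100r)$. □

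**Theorem 10** *(Short Strings) An $(n,k,m)$ landscape with $n\le100(mk)^2$ can be learned with probability at least $0.85$ from $O(2^km)$ evaluations, in time polynomial in $2^km$.*

**Proof:** Each $|S\cap Y_1|$ is binomial with mean at most 1, so $\mathbb E\mu_8(F_1)=O(D)$. Theorem 8 with bound $C_1D$ and $\delta=1/100$ therefore learns $F_1$ with probability at least $0.98$, at cost $O(D)$.

Apply Lemma 9 for $r=1,2,4,\dots$ until $F_k=f$ is obtained. The failure probabilities of these steps sum to at most $0.1$. Their costs sum to $O\big(D\sum_rr^{O(1)}e^{-r/150}\big)=O(D)$. □

## 8 Strings of Arbitrary Length

**Theorem 11** *(Linkage Discovery) There is a randomized algorithm that learns any $(L,k,m)$ landscape with probability at least $2/3$, in time polynomial in $L$ and $2^km$, using*

$$O(2^km+km\log L)$$

*evaluations. If $k\le\frac12\log m$, the number of evaluations is*

$$O\Big(2^km+\frac{km\log L}{\log m}\Big).$$

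**Proof:** Tie the loci at random into $100(mk)^2$ groups. The function depends on at most $mk$ loci, and these fall in distinct groups with probability at least $0.99$. In that case $f^\pi$ is $f$ with its relevant loci renamed. Learn it by Theorem 10. It remains to find the relevant locus $v_g$ in each group $g$ on which $f^\pi$ depends.

The probe $p_g(y)=\frac12(f^\pi(y)-f^\pi(y\oplus\{g\}))$ is a known nonzero function of order at most $k$. By Lemma 1, find $y$ with $p_g(y)\ne0$. In the string $y\circ\pi$, flip those loci of $g$ whose $j$th name bit is 1. The value of $f$ then reveals the $j$th bit of $v_g$. Thus $\lceil\log L\rceil$ evaluations identify $v_g$, which proves the first bound.

For the second bound we may assume that $m$ exceeds a constant. Suppose that the set $U$ of relevant groups not yet identified has $|U|>mk/\log m$. Join two groups if they occur in a common term. There are at most $mk^2/2$ edges, so the greedy form of Turán's theorem gives an independent subset of $U$ of size at least

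$$\frac{|U|^2}{|U|+mk^2}\ge\frac{m}{2\log^2m}.$$

At a random $y$, each $p_g(y)$ is nonzero with probability at least $2^{-k}\ge m^{-1/2}$. Let $N$ be the largest power of two not exceeding $m^{1/3}$. The expected number of nonzero probes in the independent set is at least $2N$. Hence at least $N$ are nonzero with probability at least $1/(mk)$. Polynomially many trials find such a $y$, with error at most $1/(100mk)$, and they need no evaluations of $f$.

Choose $N$ of these groups and let $x=y\circ\pi$. No term contains two of them, so for any set $B$ of their loci,

$$f(x\oplus B)=\text{constant}+\sum_gp_g(y)(-1)^{[v_g\in B]}.$$

Give each chosen group its own slot in Theorem 4, and name the loci by digits between $0$ and $N^{1/5}$. For a digit position $j$ and a point $\zeta$, put $v$ in $B$ when $\chi_{a,\omega_j(v)}(\zeta)=-1$, where $a$ is the slot of its group. These $4N$ evaluations give $p_g(y)\,\omega_j(v_g)$ for every chosen $g$.

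So $N$ groups are identified at a cost of $O(1+\log L/\log m)$ each. Repeat until at most $mk/\log m$ groups remain, and identify those one at a time. □

## 9 Lower Bounds

The bounds in this section apply to adaptive randomized algorithms with success probability $2/3$ and unlimited running time. They use a standard counting argument. If all functions of a family $\mathcal F$ take values in one set of size $A$, then $q$ evaluations suffice only if $A^q\ge\frac23|\mathcal F|$. Indeed, some fixed choice of the random bits succeeds on two thirds of $\mathcal F$, and it can see at most $A^q$ sequences of answers.

**Theorem 12** *(Lower Bound) Let $2\le m\le(L/4k)^{\lceil k/2\rceil}$. Learning $(L,k,m)$ landscapes requires $\Omega(2^km+km\log L/\log m)$ evaluations. If $k\ge2\log m$, it requires $\Omega(2^km+km\log L)$. The bound $\Omega(2^km)$ holds even if the supports are known.*

**Proof:** Put $t=\lceil k/2\rceil$. A given $k$-set meets at most a fraction $\binom kt(k/L)^t\le(4k/L)^t$ of all $k$-sets in $t$ or more loci. So we can greedily choose $m$ supports whose pairwise intersections have size below $t$. Their subsets of size at least $t$ are $H\ge2^{k-1}m$ distinct masks.

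Give these masks arbitrary coefficients in $\{1,\dots,R\}$. There are $R^H$ such functions, with at most $2HR+1$ possible values. Letting $R\to\infty$ gives $q\ge H$.

If $L<(2mk)^2$, the other terms in the stated bounds are $O(2^km)$, and we are done. Otherwise, form an $m\times k$ array of disjoint blocks, each with $\lfloor L/(2mk)\rfloor\ge L^{1/4}$ loci. Choose one locus from each block, and let $g_i$ be the exclusive-or of the loci chosen in row $i$. This gives at least $L^{mk/4}$ functions with $m+1$ possible values. Hence $q=\Omega(km\log L/\log m)$.

If $k\ge2\log m$, reserve $a=\lfloor\log m\rfloor$ unused loci as an address. For each of the $2^a$ addresses $i$, let $g_i$ be the indicator of that address times the exclusive-or of the first $k-a$ loci chosen in row $i$. This gives at least $L^{mk/16}$ functions with two possible values. Hence $q=\Omega(km\log L)$. □

**Corollary 13** *If $L\le m^{a}$ with $a\ge1$, every $(L,k,m)$ landscape can be learned from $O(a2^km)$ evaluations. If $m=\Theta(L)$ and $1\le k\le L/8$, the number of evaluations necessary and sufficient is $\Theta(2^kL)$, with constants independent of $k$.*

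**Proof:** If $k\le\frac12\log m$, use the second bound of Theorem 11. Otherwise $km\log L\le2ak^2m=O(a2^km)$, and the first bound applies. For the lower bound,

$$(L/4k)^{\lceil k/2\rceil}\ge(L/4k)\,2^{\lceil k/2\rceil-1}\ge L/8,$$

so Theorem 12 applies with $\min(m,\lfloor L/8\rfloor)$ subfunctions. □

The grouping of coefficients into subfunctions is essential to this result. Let $L$ be large, $2\le k\le\log L$, and $s=2^kL$. Consider all sums of $s$ distinct Walsh functions of order $k$. There are at least $((L/k)^k/s)^s=2^{\Omega(sk\log L)}$ of them, and they take at most $2s+1=L^{O(1)}$ values. Learning them requires $\Omega(k2^kL)$ evaluations. This exceeds the bound of Corollary 13 by a factor of order $k$.

## 10 Conclusions

When the number of subfunctions grows linearly with the string length, the complete structure of a fitness function can be found with $O(2^kL)$ evaluations, and this is optimal for $k\le L/8$. The supports need not be random and $k$ need not be fixed. The saving comes from the fact that many Walsh masks share a stem. After a few loci of each subfunction have been released, further loci are identified once per stem, and the cost of successive steps falls geometrically.

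For longer strings, within the range of Theorem 12, the upper and lower bounds agree up to a constant factor if $k\le\frac12\log m$, if $k\ge2\log m$, or if $\log L\le2^k/k$. In the remaining case a gap of at most a factor $O(\log m)$ is left open.

The algorithm is adaptive, needs exact evaluations, and has very large constants. We make no claim that it is practical as it stands. Further work is needed to reduce the constants and to determine whether the same bounds can be reached without adaptivity or without randomness.
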